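\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gRB}{\widehat\gamma_{j,\mathrm{RB}}}
\newcommand{\bRE}{\widehat\beta_{\mathrm{RE}}}
\newcommand{\VRE}{\widehat V_{\mathrm{RE}}}
\newcommand{\toP}{\xrightarrow{P}}
\newcommand{\toD}{\xrightarrow{D}}

\begin{document}

\title{A short proof of consistency and asymptotic normality for the rerandomized Egger estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In two-sample Mendelian randomization, the rerandomized Egger (REgger) estimator of Su, Ma, Yin and Wang corrects MR-Egger regression for measurement error and the winner's curse. Their main theorem states that REgger is consistent and, after studentization, asymptotically normal. We give a short, self-contained proof. It uses no truncated-normal tail estimates for moments, and no formula or lower bound for the Rao--Blackwellized variance. One triangle inequality handles all plug-in errors in the variance estimator. The proof allows any selection threshold and a weaker condition on instrument strength. It makes explicit two regularity conditions absent from the printed statement: dispersion of the selected instrument effects and, for normality only, a Lindeberg condition on the pleiotropic effects. Counterexamples show that the statement is false if either is omitted.
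\par\vspace{1ex}
\noindent\textbf{Keywords:} Rerandomized Egger estimator; directional pleiotropy; Rao--Blackwellization; Lindeberg condition.
\end{abstract}

\section{Introduction}

Mendelian randomization (MR) estimates the causal effect of an exposure on an outcome by treating single nucleotide polymorphisms (SNPs) as instrumental variables (IVs). In the two-sample summary-data design, one genome-wide association study (GWAS) supplies the SNP--exposure associations and another supplies the SNP--outcome associations. A SNP may also affect the outcome directly. MR-Egger regression absorbs the mean of these pleiotropic effects into an intercept \cite{bowden2015}. Its slope is nevertheless biased by measurement error in the exposure associations \cite{bowden2016}, and by the winner's curse when the same associations are used to select the IVs.

Corrections were first developed for inverse-variance weighting (IVW). Ye et al.\ \cite{ye2021} removed the measurement-error bias. Ma, Wang and Wu \cite{ma2023} also removed the winner's curse, using randomized selection and Rao--Blackwellization; related constructions appear in selective inference \cite{tian2018,rasines2023}. Their analysis bounds moments of truncated-normal type under a diverging threshold. Su et al.\ \cite{su2025} carried the construction over to Egger regression, obtaining the rerandomized Egger (REgger) estimator. Their Theorem~1 also assumes a diverging threshold.

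The argument closest to ours is that of Liu et al.\ \cite{liu2026} for a bivariate rerandomized IVW estimator. They write the Rao--Blackwellized error as a conditional expectation of a Gaussian variable and bound its moments by Jensen's inequality. They combine this with uniform upper and lower bounds on the Rao--Blackwellized variances, work with the complete estimating residual, and so remove the threshold from the strength condition. Y.~Ma et al.\ \cite{ma2026} treat an Egger intercept test under the same strength condition. We use the Jensen argument of Liu et al., and reprove it in Lemma~\ref{lem:RB}. The theorems of these two papers do not cover REgger, and both require the pleiotropic variance to be at most of the order of the sampling variance.

One qualification concerns the statement itself. With only its listed hypotheses, Theorem~1 of \cite{su2025} is false (Section~\ref{sec:counter}). We therefore add two conditions, neither of which can be dropped. Section~3.3 of \cite{su2025} refers to regularity conditions without listing them, and these two may be among those intended. We have not seen the supplements of \cite{su2025,ma2023}, and have seen only excerpts of that of \cite{liu2026}; our comparisons otherwise rest on the main texts.

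In this paper, we prove both conclusions of the theorem from two elementary lemmas and the Lindeberg central limit theorem. Three observations keep the proof short. First, after centering, the intercept enters only through two sample means. Second, the outcome-side error alone gives a sufficient lower bound on the variance of the numerator, even with many weak IVs, so the Rao--Blackwellized variance need not be studied. Third, the estimated standard error is a Euclidean norm divided by the denominator of the estimator, so it can be controlled without expanding any squared residual.

\section{Assumptions and Notation}

There are $p$ independent SNPs. SNP $j$ has effect $\gamma_j$ on the exposure, direct effect $\alpha_j$ on the outcome, and total effect $\Gamma_j=\alpha_j+\beta\gamma_j$ on the outcome, where $\beta$ is the causal effect. The two GWASs have sizes $n_X$ and $n_Y$ and report $(\widehat\gamma_j,\sigma_{Xj})$ and $(\widehat\Gamma_j,\sigma_{Yj})$. Put
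\[
n=\min(n_X,n_Y),\qquad \kappa=p^{-1}\sum_{j=1}^p\gamma_j^2/\sigma_{Xj}^2 .
\]
The letters $c$ and $C$ denote positive constants that do not depend on $n$, $j$, the threshold or the selected set. Assumptions 1--5 are those of \cite{su2025}, with the same numbering.

\begin{assumption}\label{A1}
$n\to\infty$, $p\to\infty$, and $n_X\asymp n_Y$.
\end{assumption}

\begin{assumption}\label{A2}
The $2p$ errors $\widehat\gamma_j-\gamma_j\sim\mathcal N(0,\sigma_{Xj}^2)$ and $\widehat\Gamma_j-\Gamma_j\sim\mathcal N(0,\sigma_{Yj}^2)$ are independent. Their variances are known and lie in $[c/n,C/n]$.
\end{assumption}

\begin{assumption}\label{A3}
The $\alpha_j$ are independent of the exposure effects, have mean $\mu_\alpha$ and variance $\tau_\alpha^2$, and satisfy $\alpha_j^2\le C\kappa/n$.
\end{assumption}

We hold the $\gamma_j$ fixed and take the $\alpha_j$ to be independent of one another and of the sampling errors. This is the reading under which the residuals in Section~3.3 of \cite{su2025} are independent and centered, as stated there. The parameter $\beta$ and the tuning parameter $\eta>0$ below are fixed; everything else may vary with $n$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

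\section{Method}

\subsection{The REgger estimator}

Draw $Z_j\sim\mathcal N(0,\eta^2)$ independently of each other and of everything else. For a threshold $\lambda\ge0$, let
\[
S=\{j:|\widehat\gamma_j/\sigma_{Xj}+Z_j|>\lambda\},\qquad m=p_\lambda=|S|.
\]
From now on, sums and maxima run over $j\in S$ unless another range is shown. Define
\[
\kappa_\lambda=m^{-1}\sum\gamma_j^2/\sigma_{Xj}^2,\qquad
\psi_\lambda=\frac{\kappa_\lambda\sqrt m}{\max(1,\lambda)},\qquad
w_j=\sigma_{Yj}^{-2},\qquad W=\sum w_j .
\]
For a vector $v=(v_j)_{j\in S}$, write
\[
\bar v=W^{-1}\sum w_jv_j,\qquad \|v\|=\Big(\sum w_j^2v_j^2\Big)^{1/2}.
\]
Operations on vectors are coordinatewise.

With $A_{j,\pm}=(\pm\lambda-\widehat\gamma_j/\sigma_{Xj})/\eta$, put
\[
k_{1j}=\frac{\phi(A_{j,+})-\phi(A_{j,-})}{1-\Phi(A_{j,+})+\Phi(A_{j,-})},\qquad
k_{2j}=\frac{A_{j,+}\phi(A_{j,+})-A_{j,-}\phi(A_{j,-})}{1-\Phi(A_{j,+})+\Phi(A_{j,-})}.
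\]
The Rao--Blackwellized estimator of \cite{ma2023} and its variance estimator are
\begin{equation}\label{eq:RB}
\gRB=\widehat\gamma_j-\frac{\sigma_{Xj}}{\eta}k_{1j},\qquad
s_j=\widehat\sigma^2_{Xj,\mathrm{RB}}=\sigma_{Xj}^2\Big(1-\frac{k_{2j}-k_{1j}^2}{\eta^2}\Big).
\end{equation}
The REgger estimator is $\bRE=\widehat\theta_{1,\lambda}/\widehat\theta_{2,\lambda}$, where
\begin{align*}
\widehat\theta_{1,\lambda}&=W\sum w_j\gRB\widehat\Gamma_j-\Big(\sum w_j\gRB\Big)\Big(\sum w_j\widehat\Gamma_j\Big),\\
\widehat\theta_{2,\lambda}&=W\sum w_j(\gRB^2-s_j)-\Big(\sum w_j\gRB\Big)^2+\sum w_j^2s_j .
\end{align*}
The estimated intercept is $\widehat\mu=W^{-1}\sum w_j(\widehat\Gamma_j-\bRE\gRB)$. After collecting terms, the estimated residual of \cite{su2025} is $W\widehat u_j$, where
\[
\widehat u_j=\Big(\gRB-W^{-1}\sum_{i\in S}w_i\widehat\gamma_{i,\mathrm{RB}}\Big)\big(\widehat\Gamma_j-\bRE\gRB-\widehat\mu\big)+\bRE s_j .
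\]
Their variance estimator is $\VRE=W^2\|\widehat u\|^2/\widehat\theta_{2,\lambda}^2$.

\subsection{Centered representation}

Center the exposure effects at their true weighted mean, and set
\[
d_j=\gamma_j-\bar\gamma,\qquad x_j=\gRB-\bar\gamma,\qquad
r_j=\widehat\Gamma_j-\mu_\alpha-\beta\gRB,\qquad u_j=x_jr_j+\beta s_j,
\]
\[
D=\sum w_jd_j^2,\qquad R=W^{-1}\sum w_j^2s_j .
\]
In the notation of \cite{su2025}, $WD=\theta_{2,\lambda}$, and $W\sum w_ju_j$ is the leading term $A_\lambda$.

Sample covariances are unchanged by shifts, and $\widehat\Gamma_j$ differs from $r_j+\beta x_j$ by a constant. In particular, $\widehat\Gamma_j-\bRE\gRB-\widehat\mu=r_j-\bar r-(\bRE-\beta)(x_j-\bar x)$. This gives three exact identities:
\begin{align}
\widehat D&:=\widehat\theta_{2,\lambda}/W=\sum w_j(x_j^2-s_j)-W\bar x^2+R,\label{eq:D}\\
\widehat N&:=(\widehat\theta_{1,\lambda}-\beta\widehat\theta_{2,\lambda})/W=\sum w_ju_j-W\bar x\bar r-\beta R,\label{eq:N}\\
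u-\widehat u&=\bar x\,r+\bar r\,(x-\bar x)+(\bRE-\beta)\{(x-\bar x)^2-s\}.\label{eq:u}
\end{align}
When $\widehat D>0$,
\begin{equation}\label{eq:T}
\bRE-\beta=\widehat N/\widehat D,\qquad
T:=\VRE^{-1/2}(\bRE-\beta)=\widehat N/\|\widehat u\|.
\end{equation}
The proof bounds each of \eqref{eq:D}--\eqref{eq:u} once. This reduces $T$ to the self-normalized sum $\sum w_ju_j/\|u\|$.

\subsection{Large-sample properties}

Su et al.\ make two further assumptions. The first is listed only for comparison.

\begin{assumption}\label{A4}
$\lambda\to\infty$.
\end{assumption}

\begin{assumption}\label{A5}
$\max\gamma_j^2/\sum\gamma_j^2\toP0$.
\end{assumption}

We now state the two regularity conditions. For a random vector $v$, let
\[
L(v)=\sum E\{\min(v_j^2,v_j^4)\mid S\}.
\]
For real $y$ and $0<b\le1$,
\begin{equation}\label{eq:L}
b^2y^2\mathbf 1\{|y|>b\}\le\min(y^2,y^4)\le b^2y^2+y^2\mathbf 1\{|y|>b\}.
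\end{equation}
Thus $L(v)\to0$ is Lindeberg's condition whenever $\sum E(v_j^2\mid S)$ is bounded.

\begin{assumption}\label{A6}
$m\kappa_\lambda=O_p(D)$.
\end{assumption}

\begin{assumption}\label{A7}
$L(t)\toP0$, where $t_j=w_jd_j(\alpha_j-\mu_\alpha)/(\rho\sqrt D)$ and $\rho^2=1+n\tau_\alpha^2$.
\end{assumption}

Assumption~\ref{A6} says that centering does not reduce the order of the total IV strength. It holds, for example, if $W\bar\gamma^2\le(1-c)\sum w_j\gamma_j^2$. That Egger regression depends on the dispersion of the $\gamma_j$ is well known \cite{bowden2016}.

Assumption~\ref{A7} prevents a few rare pleiotropic effects from carrying the variance. It follows from Assumptions~\ref{A5} and~\ref{A6} whenever $E(\alpha_j-\mu_\alpha)^4\le C(\tau_\alpha^2+1/n)^2$, since then $L(t)\le C\max w_jd_j^2/D\toP0$. This covers pleiotropic effects of bounded kurtosis. Assumption~\ref{A3} gives $E(\alpha_j-\mu_\alpha)^4\le C\kappa\tau_\alpha^2/n$, so it also covers every model with $\kappa=O(1)$ or $\tau_\alpha^2\asymp\kappa/n$.

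\begin{thm}\label{thm}
Let Assumptions \ref{A1}--\ref{A3} and \ref{A6} hold, with any thresholds $\lambda\ge0$. Suppose that $p_\lambda\toP\infty$ and $\kappa_\lambda\sqrt{p_\lambda}\toP\infty$. Then
\[
\bRE\toP\beta .
\]
If Assumptions \ref{A5} and \ref{A7} also hold, then
\[
\VRE^{-1/2}(\bRE-\beta)\toD\mathcal N(0,1).
\]
\end{thm}

The complete proof is in Appendices~\ref{app:RB}--\ref{app:thm}. Since $\psi_\lambda\le\kappa_\lambda\sqrt{p_\lambda}$, the theorem applies in particular when $\psi_\lambda\toP\infty$, as assumed in \cite{su2025}. Assumption~\ref{A4} is not needed.

\section{Counterexamples}\label{sec:counter}

The next result, proved in Appendix~\ref{app:prop}, shows that the two regularity conditions are not artifacts of the short proof. It is not used in proving Theorem~\ref{thm}.

\begin{prop}\label{prop}
\begin{enumerate}
\item[(a)] There are two sequences of models satisfying Assumptions \ref{A1}--\ref{A5} and \ref{A7}, with $p_\lambda,\psi_\lambda\toP\infty$ and $P(\theta_{2,\lambda}>0)\to1$, such that no estimator of $\beta$ is consistent under both.
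\item[(b)] There is a sequence of models satisfying Assumptions \ref{A1}--\ref{A6}, with $p_\lambda,\psi_\lambda\toP\infty$, under which $T$ does not converge to $\mathcal N(0,1)$.
\item[(c)] Under all the other hypotheses of Theorem~\ref{thm}, Assumption~\ref{A7} holds if and only if the conditional law of $A_\lambda/\Var(A_\lambda\mid S)^{1/2}$ given $S$ converges weakly, in probability, to $\mathcal N(0,1)$.
\end{enumerate}
\end{prop}

In (a), the IVs are strong but have almost equal effects, so the slope cannot be separated from the intercept. In (b), the number of pleiotropic IVs has a Poisson limit. Part (c) shows that Assumption~\ref{A7} is exactly what a central limit theorem for the standardized leading term of \cite{su2025} requires.

\section{Discussion}

Selection enters the proof through two facts. The Rao--Blackwellized errors are centered and have uniformly bounded moments (Lemma~\ref{lem:RB}), and selection cannot greatly reduce the average IV strength (Lemma~\ref{lem:kappa}). The second fact lets us keep Assumption~\ref{A3} as printed, with no assumed relation between $\kappa$ and $\kappa_\lambda$. The remaining tools are standard: centering a regression, the triangle inequality, and the law of large numbers for squares under Lindeberg's condition, which goes back to Raikov.

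Assumptions~\ref{A5} and~\ref{A6} and the strength condition serve only to verify the limits \eqref{eq:delta} and \eqref{eq:omega} below. The conclusions persist if those limits are assumed instead, which allows $D$ to be of smaller order than $p_\lambda\kappa_\lambda$. Together with Proposition~\ref{prop}(a), this suggests measuring the effective sample size of REgger by the centered quantity $D/\sqrt{p_\lambda}$. Like the original theorem, ours does not cover correlated SNPs, overlapping samples or correlated pleiotropy.

\appendix
\section{Proofs}

Multiply all SNP effects, their estimates and their standard errors by $\sqrt n$. This leaves $S$, $\kappa$, $\kappa_\lambda$, $D$, $t$, $\bRE$ and $\VRE$ unchanged. In these units, which we use throughout,
\[
\sigma_{Xj}\asymp\sigma_{Yj}\asymp w_j\asymp1,\qquad W\asymp m,\qquad
\alpha_j^2\le C\kappa,\qquad \rho^2=1+\tau_\alpha^2\le C(1+\kappa).
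\]
We quote only the Lindeberg--Feller theorem \cite[Theorem~5.12]{kallenberg}. By \eqref{eq:L}, it can be stated as follows. For a triangular array of centered variables $\xi_j$, independent within rows and with $\sum E\xi_j^2=1$, we have $L(\xi)\to0$ if and only if both $\sum\xi_j\toD\mathcal N(0,1)$ and $\max E\xi_j^2\to0$.

\subsection{Moments after selection}\label{app:RB}

Let $e_j=\gRB-\gamma_j$ and $h_j=e_j^2-s_j$. Both are functions of $\widehat\gamma_j$.

\begin{lemma}\label{lem:RB}
Given $S$, the pairs $(e_j,h_j)$, $j\in S$, are independent and centered, and $E(e_j^4+h_j^4+s_j^2\mid S)\le C$.
\end{lemma}

\begin{proof}
Conditioning on $S$ imposes one restriction on each pair $(\widehat\gamma_j,Z_j)$ separately, so it preserves independence across SNPs. Following \cite{ma2023,liu2026}, let
\[
M_j=\widehat\gamma_j-\gamma_j-\sigma_{Xj}Z_j/\eta^2\sim\mathcal N\big(0,\sigma_{Xj}^2(1+\eta^{-2})\big).
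\]
This variable is jointly Gaussian and uncorrelated with $\widehat\gamma_j/\sigma_{Xj}+Z_j$, hence independent of $S$. Given $\widehat\gamma_j$ and $S\ni j$, the variable $Z_j/\eta$ is standard normal conditioned to lie outside $[A_{j,-},A_{j,+}]$. Its first two moments are $k_{1j}$ and $1+k_{2j}$, because $(-\phi)'=y\phi$ and $(-y\phi)'=(y^2-1)\phi$. Therefore \eqref{eq:RB} says that
\[
e_j=E(M_j\mid\widehat\gamma_j,S),\qquad s_j=EM_j^2-\Var(M_j\mid\widehat\gamma_j,S),
\]
and so $h_j=E(M_j^2-EM_j^2\mid\widehat\gamma_j,S)$. The tower property gives the zero means. Jensen's inequality bounds the fourth moments of $e_j$ and $h_j$ by those of $M_j$ and $M_j^2-EM_j^2$. Finally, $s_j=e_j^2-h_j$.
\end{proof}

\subsection{IV strength before and after selection}\label{app:kappa}

\begin{lemma}\label{lem:kappa}
If $m\toP\infty$, then $\kappa\le2\kappa_\lambda+O_p(1)$.
\end{lemma}

\begin{proof}
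We show that an unselected SNP is rarely much stronger than a selected one. For real $z$ and $b\ge0$,
\begin{equation}\label{eq:gauss}
\Phi(z-b)\Phi(-z)\le e^{-b^2/32}\Phi(z).
\end{equation}
If $z>b/4$, this follows from $\Phi(-z)\le e^{-z^2/2}$. Otherwise, integrate $\phi(y-b)\le e^{-b^2/4}\phi(y)$ over $y\le z$.

Put $g_j=|\gamma_j|/(\sigma_{Xj}\sqrt{1+\eta^2})$ and $\ell=\lambda/\sqrt{1+\eta^2}$. Then $q_j=P(j\in S)$ lies between $\Phi(g_j-\ell)$ and $2\Phi(g_j-\ell)$. Taking $z=g_j-\ell$ and $b=g_j-g_i$ in \eqref{eq:gauss} when $g_j>g_i$, we get $q_i(1-q_j)(g_j-g_i)_+^2\le Cq_j$ for all $i,j$. Hence
\[
H=\sum_{i\in S}\sum_{j\notin S}(g_j-g_i)_+^2\qquad\text{satisfies}\qquad EH\le Cp\,Em .
\]
Since $\Var m\le Em\to\infty$, we have $m/Em\toP1$, so $H/m=O_p(p)$. Average the inequality $g_j^2\le2g_i^2+2(g_j-g_i)_+^2$ over $i\in S$ and sum it over $j\notin S$. This gives
\[
p\kappa-m\kappa_\lambda\le2(p-m)\kappa_\lambda+O_p(p),
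\]
and the claim follows on dividing by $p$.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}\label{app:thm}

By Lemma~\ref{lem:kappa} and Assumption~\ref{A6},
\begin{equation}\label{eq:delta}
\delta:=\frac{(1+\kappa)(D+m)}{D^2}=O_p\Big(\frac{(1+\kappa_\lambda)^2}{m\kappa_\lambda^2}\Big)\toP0 .
\end{equation}
If Assumption~\ref{A5} also holds, then, since $|d_j|\le2\max_{i\in S}|\gamma_i|$,
\begin{equation}\label{eq:omega}
\omega:=\frac{\sum d_j^4}{D^2}\le C\,\frac{\max\gamma_j^2}{D}\toP0 .
\end{equation}
The quantities $m$, $\delta$, $\omega$ and $L(t)$ depend only on $S$. Every subsequence has a further subsequence along which the relevant limits hold almost surely. By bounded convergence, it suffices to prove the conclusions conditionally on a deterministic sequence of sets $S$ satisfying these limits. All expectations and stochastic orders in the three steps below are conditional on such a sequence. Note that $D\ge1/\delta\to\infty$.

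\paragraph{Step 1: consistency.}
Write $a_j=\alpha_j-\mu_\alpha$, $\nu_j=\widehat\Gamma_j-\Gamma_j$ and $\varepsilon_j=a_j+\nu_j$. These variables are centered and independent of the exposure data and of $S$, and $E\varepsilon_j^2\asymp\rho^2$. We have
\[
x=d+e,\qquad r=\varepsilon-\beta e,\qquad x^2-s=d^2+2de+h,\qquad u=x\varepsilon-\beta(de+h).
\]
By Lemma~\ref{lem:RB}, the $u_j$ are independent and centered. The two terms of $u_j$ are uncorrelated, so $c\rho^2d_j^2\le Eu_j^2\le C\rho^2(d_j^2+1)$. Thus $B^2=\Var(\sum w_ju_j)$ satisfies
\begin{equation}\label{eq:B}
c\rho^2D\le B^2\le C\rho^2(D+m)\le C\delta D^2 .
\end{equation}
Since $\bar d=0$, Lemma~\ref{lem:RB} and Markov's inequality give
\begin{equation}\label{eq:means}
\bar x=O_p(m^{-1/2}),\qquad \bar r=O_p(\rho m^{-1/2}),\qquad R=O_p(1).
\end{equation}
The sum $\sum w_j(2d_je_j+h_j)$ is centered, with variance at most $C(D+m)$. Hence \eqref{eq:D} and \eqref{eq:N} yield
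\begin{equation}\label{eq:DN}
\begin{aligned}
\widehat D&=D+O_p(\sqrt{D+m})=D\{1+o_p(1)\},\\
\widehat N&=\sum w_ju_j+O_p(\rho)=\sum w_ju_j+o_p(B).
\end{aligned}
\end{equation}
Therefore $\bRE-\beta=O_p(B/D)=O_p(\sqrt\delta)$, which proves consistency.

\paragraph{Step 2: the estimated residuals.}
Lemma~\ref{lem:RB}, \eqref{eq:means} and Markov's inequality give $\|r\|=O_p(\rho\sqrt m)$ and $\|x-\bar x\|=O_p(\sqrt{D+m})$. As $|(x_j-\bar x)^2-s_j|\le3(d_j^2+e_j^2+\bar x^2)+|s_j|$, they also give
\[
\|(x-\bar x)^2-s\|=O_p\big(\sqrt{\omega D^2+m}\big)=o_p(D).
\]
Apply the triangle inequality to \eqref{eq:u}. Since $B\ge c\rho\sqrt D$ and $D,m\to\infty$,
\begin{equation}\label{eq:plug}
\|\widehat u-u\|\le O_p(\rho)+O_p\big(\rho\sqrt{1+D/m}\big)+O_p(B/D)\,o_p(D)=o_p(B).
\end{equation}

\paragraph{Step 3: asymptotic normality.}
Let $\xi_j=w_ju_j/B$, so that $\sum E\xi_j^2=1$. Then
\begin{equation}\label{eq:split}
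\xi_j=\frac{\rho\sqrt D}{B}\,t_j+\zeta_j,\qquad
\zeta_j=\frac{w_j}{B}\{e_ja_j+x_j\nu_j-\beta(d_je_j+h_j)\}.
\end{equation}
By Lemma~\ref{lem:RB}, \eqref{eq:B} and $Ea_j^4\le C\kappa\rho^2$,
\begin{equation}\label{eq:zeta}
L(\zeta)\le\sum E\zeta_j^4\le C\,\frac{m\kappa\rho^2+\sum d_j^4+m}{\rho^4D^2}\le C(\delta+\omega)\to0 .
\end{equation}
For any vectors $v,v'$ and scalar $b$, we have $L(v+v')\le16\{L(v)+L(v')\}$ and $L(bv)\le\max(1,b^4)L(v)$. The coefficient of $t_j$ in \eqref{eq:split} is bounded, so Assumption~\ref{A7} gives $L(\xi)\to0$. Hence $\sum\xi_j\toD\mathcal N(0,1)$.

Split each $\xi_j^2$ according to whether $|\xi_j|\le1$. The sum of the small parts has variance at most $L(\xi)$, and the sum of the large parts has mean at most $L(\xi)$. Thus
\[
E\Big|\sum\xi_j^2-1\Big|\le L(\xi)^{1/2}+2L(\xi)\to0,
\]
so $\|u\|/B\toP1$. By \eqref{eq:T}, \eqref{eq:DN} and \eqref{eq:plug}, with probability tending to one,
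\[
T=\frac{\widehat N/B}{\|\widehat u\|/B}=\frac{\sum\xi_j+o_p(1)}{1+o_p(1)}.
\]
Therefore $T\toD\mathcal N(0,1)$. \qed

\subsection{Proof of Proposition \ref{prop}}\label{app:prop}

For (a) and (b), let $p\to\infty$ through even integers, with $n_X=n_Y=p^4$ and $\lambda=\sqrt{2\log p}$. Take all rescaled standard errors equal to $1$. In both examples $p-1\le|\gamma_j|\le p+1$. By a union bound, all SNPs are selected with probability tending to one. Hence Assumptions \ref{A1}, \ref{A2}, \ref{A4} and \ref{A5} hold, $\kappa\sim p^2$, and $p_\lambda,\psi_\lambda\toP\infty$. Assumption~\ref{A3} holds because $|\alpha_j|\le p$ in both examples.

\paragraph{(a)}
Let $\gamma_j=p+(-1)^j/p$. Compare the model $\beta=1$, $\alpha_j\equiv0$ with the model $\beta=0$, $\alpha_j\equiv p$. When all SNPs are selected, $D=1/p>0$ and $t=0$ in both. The two laws of the data differ only in the mean of the Gaussian vector $(\widehat\Gamma_j)_{j\le p}$, which has identity covariance. The two means are at Euclidean distance $p^{-1/2}$, so the total variation distance tends to zero. No estimator can converge in probability to $1$ under the first law and to $0$ under the second.

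\paragraph{(b)}
Let $\beta=0$ and $\gamma_j=(-1)^jp$. Let $\alpha_j$ equal $p$ or $-p$ with probability $1/(2p)$ each, and $0$ otherwise. Condition on all SNPs being selected. Then $d=\gamma$ and $D=m\kappa_\lambda=p^3$, so Assumption~\ref{A6} holds. Also $\rho^2=1+p$ and $B\asymp p^2$.

The variables $u_j-d_j\alpha_j=e_j\alpha_j+x_j\nu_j$ are independent and centered, with variances $O(p^2)$. Their sum and their norm are thus $O_p(p^{3/2})$. Steps 1 and 2 do not use Assumption~\ref{A7}, so $P(\widehat D>0)\to1$ and
\[
\widehat N=\sum d_j\alpha_j+o_p(p^2),\qquad \|\widehat u\|=\|d\alpha\|+o_p(p^2).
\]
With probability $(1-1/p)^{p-1}\to e^{-1}$, exactly one $\alpha_j$ is nonzero, and then $|\sum d_j\alpha_j|=\|d\alpha\|=p^2$. Consequently $\liminf P(1-b\le|T|\le1+b)\ge e^{-1}$ for every $b>0$. This excludes a standard normal limit.

\paragraph{(c)}
The standardized leading term is $\sum\xi_j$, so Step 3 proves sufficiency. For the converse, note that
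\[
\max E(\xi_j^2\mid S)\le C(1+\max d_j^2)/D\le C(\delta+\sqrt\omega)\toP0 .
\]
The Lindeberg--Feller theorem, applied along almost surely convergent subsequences, gives $L(\xi)\toP0$. On the event $\{D\ge m\}$, \eqref{eq:B} gives $B\le C\rho\sqrt D$. Then \eqref{eq:split} and \eqref{eq:zeta} give $L(t)\le C\{L(\xi)+L(\zeta)\}=o_p(1)$. On the event $\{D<m\}$, Assumption~\ref{A6} and Lemma~\ref{lem:kappa} give $\kappa=O_p(1)$, and so $L(t)\le\sum E(t_j^4\mid S)\le C\kappa\omega=o_p(1)$. \qed

\end{document}
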